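# A Sharp Low-Degree Efficiency Bound for Borrowing External Controls in Gaussian Linear Trials, Attained in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls can sharpen a small randomized trial, but only an unknown part of them may be comparable to the trial's controls. We ask what variance a computationally feasible borrowing rule can guarantee. We study a Gaussian linear trial with $d$ standard normal covariates, a constant treatment effect and $n=d^{\nu}$ patients, $0<\nu<1$. There are $N=d^{\gamma}$ external controls, of which a fixed fraction $\alpha$ are comparable and the rest are arbitrary. When $\gamma>1$, unlimited computation attains the variance of an analyst who knows the regression coefficients. For every $\gamma$ outside a discrete set, we identify a strictly larger variance, given by the expected top eigenvalue of a small Hermite moment matrix. A polynomial-time estimator attains this variance without knowing $\alpha$, and it comes with an exact confidence interval. No estimator that is a polynomial of degree at most $d^{c}$ in the external covariates has a smaller worst-case asymptotic risk. The two bounds agree in the leading constant.

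## 1 Introduction

Randomized controlled trials (RCTs) are often small, while records of untreated patients are plentiful. Some of these external controls follow the same law as the RCT controls and some do not. Yang, Li and Wu [1] propose to tell them apart one at a time by influence scores. They derive the efficiency bound for a fixed exchangeable borrowed set, and they name the computational cost for large models as the limitation of their method. This leaves open the efficiency that is available when the comparable units must be found from the data with limited computation.

*We answer this question for a high-dimensional Gaussian linear trial, with no restriction on the non-comparable external controls. This requires (a) a borrowing rule that runs in polynomial time and whose variance can be bounded sharply, and (b) a matching lower bound for the treatment effect itself.*

The answer is a step function of $\gamma$. Let $\sigma^2$ be the noise variance and let $b$ bound the norm of the regression coefficients. On the $m$-th step, the variance is asymptotically

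$$
V_m\Big(\frac1{n_0}+\frac1{n_1}\Big),\qquad V_m=\min\Big\{\sigma^2+b^2,\ \frac{\sigma^2}{1-\rho_m^2}\Big\},
$$

where $n_0,n_1$ are the arm sizes and $\rho_m$ is defined by a scalar equation in $\alpha$.

*For goal (a)*, we screen external controls jointly through their Hermite moments and use the trial to correct the outcome model within the subspaces that these moments reveal. *For goal (b)*, we show that whenever those moments are not forced to reveal the model, non-comparable units can cancel them exactly. Under the assumptions of Section 3, the contributions are as follows.

- For $\gamma>1$, the minimax variance constant over all estimators is $\sigma^2$ (Theorem 1).
- A polynomial-time estimator attains $V_m$. It is unbiased and gives exact intervals whatever the external controls are (Theorem 2).
- No low-degree estimator improves on $V_m$ (Theorem 3). Since $V_m>\sigma^2$, a gap remains on every step with $\gamma>1$.

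Theorem 3 is unconditional for the class it names. Reading it as a statement about all polynomial-time algorithms relies on the low-degree heuristic [13].

## 2 Related Work

Selective borrowing has been studied through bias penalization [2] and influence scores [1, 3]; see [4] for a review. Borrowing cannot add power under strict error control when a uniformly most powerful test exists [5]. External data can instead train a prognostic score, which is then used for covariate adjustment [6]. Our estimator has this form. The question here is how well the score can be learned from partly comparable data.

Combining a small trusted sample with a large untrusted one is known as semi-verified learning [7]. For Gaussian regression with a minority of inliers, efficient algorithms use $d^{\mathrm{poly}(1/\alpha)}$ samples [8, 9], and there is a statistical-query lower bound of $d^{\Omega(1/\sqrt\alpha)}$ [10]. Related barriers for corrupted responses appear in [11]. These results concern the coefficient vector and hold up to unspecified constants in the error or the exponent. Our bounds concern the treatment effect and match in the leading constant.

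Several ideas in the proofs come from earlier work. Matching conditional moments by duality, with an outlier fraction that depends on the outcome, comes from [10]. The cumulant method is due to Schramm and Wein [13]. The effect of side information on tensor estimation was identified by Richard and Montanari [12]. We also use filtering [14], its version with matrix exponentials or powers [15, 16], and subspace recovery from binned moments [17].

## 3 Preliminaries

**Assumption 1 (RCT).** The trial has $n_0$ controls and $n_1$ treated patients, assigned completely at random. For each patient, independently,

$$Y=\theta+\tau A+\beta^\top X+\sigma\varepsilon,\qquad X\sim N(0,I_d),\quad \varepsilon\sim N(0,1),$$

with $X$, $\varepsilon$ and the treatment indicator $A$ independent.

Let $P$ be the law of $(X,Y)$ for an RCT control. The estimand is $\tau$. Write $n=n_0+n_1$ and $\omega=1/n_0+1/n_1$.

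**Assumption 2 (Partial comparability).** The $N$ external controls are independent of the trial and are i.i.d. from $Q=\alpha P+(1-\alpha)Q_{\rm out}$, where $Q_{\rm out}$ is arbitrary.

Fix $\alpha\in(0,1)$ and $\sigma,b>0$. The class $\mathcal P$ contains all such models with $\theta,\tau\in\mathbb R$ and $|\beta|\le b$.

**Assumption 3 (Scaling).** As $d\to\infty$, we have $n_0\asymp n_1$, $n=d^{\nu+o(1)}$ and $N=d^{\gamma+o(1)}$, with $0<\nu<1$ and $\gamma>0$.

Put

$$\gamma_0=0,\qquad \gamma_j=1+(j-1)\min\{1,\,2-2\nu\}\quad(j\ge1).$$

We say that $\gamma$ is *on step $m$* if $\gamma_m<\gamma<\gamma_{m+1}$.

Let $\ell=\lceil\log d\rceil$. "With high probability" (w.h.p.) means with probability $1-O(d^{-c})$ for some $c>0$, uniformly over $\mathcal P$. Running time counts arithmetic operations and singular value decompositions.

## 4 Motivation

The difference in means has variance $(\sigma^2+|\beta|^2)\omega$. An analyst who knew $\beta$ would have variance $\sigma^2\omega$. Our first result gives the benchmark when computation is free.

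**Theorem 1 (Unlimited computation).** *Under Assumptions 1–3 with $\gamma>1$,*

$$\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E(\hat\tau-\tau)^2=(1+o(1))\,\sigma^2\omega .$$

The lower bound shows that no selection rule removes the term $1/n_0$ uniformly over $\mathcal P$, because non-comparable units can conceal a small change in the intercept. The upper bound shows that slightly more than $d$ external controls give the full benefit of covariate adjustment, for any fixed $\alpha$. That procedure searches exhaustively over directions in $\mathbb R^d$. We now determine how much of the benefit survives without such a search.

## 5 Adaptive Borrowing via Moment Screening

Given a current estimate $\hat\beta$, define

$$\Delta=\beta-\hat\beta,\qquad s^2=\sigma^2+|\Delta|^2,\qquad \rho=|\Delta|/s,\qquad v=\Delta/|\Delta| .$$

For a comparable unit, $v^\top X$ and the standardized residual have correlation $\rho$. We ask how large $\rho$ must be before the other units can no longer cancel this dependence.

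Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials, and let $h(t)=(\mathrm{He}_j(t)/\sqrt{j!})_{j=0}^m$. For $(U,W)$ standard bivariate normal with correlation $\rho$, set

$$M_\rho(w)=\mathbb E[h(U)h(U)^\top\mid W=w],\qquad \Psi_m(\rho)=\mathbb E\,\lambda_{\max}(M_\rho(W)),$$

$$\rho_m=\sup\{\rho\in[0,1]:\alpha\Psi_m(\rho)<1\}.$$

This defines the constant $V_m$ of Section 1, with $\sigma^2/0=\infty$.

**Lemma 1.** *We have $\Psi_0\equiv1$. For $m\ge1$:*

1. *$\Psi_m$ is continuous and increases strictly from $\Psi_m(0)=1$ to $\Psi_m(1)=m+1$.*
2. *For each $\rho\in(0,1)$, $\Psi_m(\rho)\uparrow\infty$ as $m\to\infty$.*
3. *As $\rho\to0$, $\Psi_m(\rho)=1+\sqrt{2/\pi}\,z_m\rho+O(\rho^2)$, where $z_m$ is the largest zero of $\mathrm{He}_{m+1}$.*

The procedure reserves $\lfloor n_0/\ell\rfloor$ RCT controls for learning. It splits them, and the external controls, into polylogarithmically many batches, each used once. A batch of RCT controls consists of $n'$ pairs, and an external batch has $N'$ units. For each pair, let $x_i$ and $r_i$ be the differences of the covariates and of the residuals $Y-\hat\beta^\top X$, divided by $\sqrt2$. The *trial gradient* of the batch is $\bar u=\sum_i r_ix_i/n'$.

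Starting from $\hat\beta=0$, the procedure has three steps.

**Step 1.** Screen a fresh external batch and extract a subspace $\mathcal V$ by the routine of Lemma 2.

**Step 2.** Update $\hat\beta\leftarrow\hat\beta+\Pi_{\mathcal V}\bar u$ with a fresh trial gradient. Repeat Steps 1 and 2 for $\ell^{C_0+1}$ rounds, and then project $\hat\beta$ onto the ball of radius $\ell$.

**Step 3.** Let $\hat\tau$ be the difference in means of $Y-\hat\beta^\top X$ between the treated patients and the unreserved controls.

When $m=0$, we simply take $\hat\beta=0$.

**Lemma 2 (Screening).** *Let Assumptions 1–3 hold with $\gamma$ on step $m\ge1$. There are a constant $C_0=C_0(m)$ and a polynomial-time routine, not using $\alpha$, $\sigma$ or $b$, that always returns a subspace $\mathcal V$ of dimension at most $nd^{-c}$. For every fixed $\rho_*\in(\rho_m,1)$, whenever $\rho\ge\rho_*$, it satisfies $|\Pi_{\mathcal V}v|^2\ge\ell^{-C_0}$ w.h.p.*

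## 6 The Efficiency Bound

### 6.1 Attainment in polynomial time

**Theorem 2.** *Under Assumptions 1–3 with $\gamma$ on step $m$, the estimator of Section 5 runs in polynomial time and satisfies*

$$\sup_{\mathcal P}\mathbb E(\hat\tau-\tau)^2\le(1+o(1))\,V_m\,\omega .$$

*Moreover, for any external data independent of the trial, even without Assumption 2, $\hat\tau$ is unbiased and the two-sample $t$-interval in Step 3 has exact coverage. Its variance is then at most $(1+o(1))(\sigma^2+|\beta|^2)\omega$.*

### 6.2 The matching lower bound

An estimator has *external degree at most $D$* if, for each value of the trial data and the external outcomes, it is a polynomial of degree at most $D$ in the external covariates. Its dependence on the trial data and the external outcomes is unrestricted.

**Theorem 3.** *Under Assumptions 1–3 with $\gamma$ on step $m$, there is $c=c(\nu,\gamma)>0$ such that every estimator of external degree at most $d^{c}$ satisfies*

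$$\sup_{\mathcal P}\mathbb E(\hat\tau-\tau)^2\ge(1-o(1))\,V_m\,\omega .$$

The proof bounds an average risk over external laws with sub-Gaussian covariates, so the result does not come from the sensitivity of polynomials to heavy tails. The estimator of Theorem 2 is not itself a polynomial, since it filters the data.

## 7 An Example

For $m=1$ the matrix $M_\rho$ is $2\times2$, and

$$\Psi_1(\rho)=1+\mathbb E\sqrt{\rho^2W^2+\rho^4(W^2-1)^2/4}.$$

Take $\nu\le1/2$ and $1<\gamma<2$. If $\alpha>1/2$, then $\rho_1$ solves $\Psi_1(\rho_1)=1/\alpha$. If $\alpha\le1/2$, then $\rho_1=1$, and no low-degree estimator improves on the worst-case risk of the difference in means. By Theorem 1, exhaustive search on the same data removes the whole term $b^2$.

For general $m$, Lemma 1 has three consequences.

- If $m+1\le1/\alpha$, then $V_m=\sigma^2+b^2$.
- We have $V_m>\sigma^2$ for every $m$, and $V_m\downarrow\sigma^2$ as $m\to\infty$.
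- For fixed $m\ge1$, as $\alpha\to1$,

$$\frac{V_m}{\sigma^2}-1\sim\frac{\pi(1-\alpha)^2}{2z_m^2}.$$

## 8 Conclusion

For Gaussian linear trials with partly comparable external controls, we found the exact low-degree efficiency bound and a polynomial-time estimator that attains it. The sample sizes determine how many moments can be used, and an eigenvalue problem determines what those moments are worth. The analysis needs isotropic Gaussian covariates, Gaussian noise and a constant effect. Theorems 2 and 3 do not cover the boundary values $\gamma=\gamma_j$, and the running time has an exponent that grows with $m$.

## References

[1] Q. Yang, J. Li, P. Wu. Adaptive data-borrowing for improving treatment effect estimation using external controls. NeurIPS, 2025.

[2] C. Gao, S. Yang, M. Shan, W. Ye, I. Lipkovich, D. Faries. Improving randomized controlled trial analysis via data-adaptive borrowing. *Biometrika*, 2025.

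[3] Q. Yang, J. Li, P. Wu, S. Yang. Improving treatment effect estimation in trials through adaptive borrowing of external controls. arXiv:2604.13973.

[4] K. Zhu et al. Externally controlled trials: a review of design and borrowing through a causal lens. arXiv:2605.03282.

[5] A. Kopp-Schneider, S. Calderazzo, M. Wiesenfarth. Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. *Biometrical Journal*, 2020.

[6] A. Schuler, D. Walsh, D. Hall, J. Walsh, C. Fisher. Increasing the efficiency of randomized trial estimates via linear adjustment for a prognostic score. *Int. J. Biostatistics*, 2022.

[7] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[8] S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. NeurIPS, 2019.

[9] P. Raghavendra, M. Yau. List decodable learning via sum of squares. SODA, 2020.

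[10] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, A. Stewart. Statistical query lower bounds for list-decodable linear regression. NeurIPS, 2021.

[11] I. Diakonikolas, C. Gao, D. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

[12] E. Richard, A. Montanari. A statistical model for tensor PCA. NeurIPS, 2014.

[13] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

[14] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.

[15] Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS, 2019.

[16] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. ICML, 2022.

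[17] I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. 2025.

[18] R. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 2012.

[19] R. Gill, B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.

## Appendix A. Technical Proofs

Throughout, $d$ is large. The positive constants $c,C$ may change between occurrences, as may $L$, which denotes a power of $\ell$ with exponent depending only on $m$.

The Hermite tensors are defined by $\sum_j\langle\xi^{\otimes j},H_j(x)\rangle/j!=e^{\xi^\top x-|\xi|^2/2}$. For standard Gaussian $x$, we have $\mathbb E\langle F,H_j\rangle^2\le j!\|F\|_F^2$. By hypercontractivity, $\|H_j\|_F$ has $L^{2\ell}$ norm at most $Ld^{j/2}$.

For a tensor $T$, write $\|T\|_{a|a'}$ for its operator norm as a $d^a\times d^{a'}$ matrix. Write $T[u_1,\dots,u_e]$ for its contraction with $e$ vectors, and $T[v^e]$ when all of them equal $v$.

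We use two standard matrix inequalities.

**Matrix Rosenthal** [18, Theorem A.1]. Let the $W_i$ be independent matrices whose number and dimensions are polynomial in $d$. Let $B$ be the $L^\ell$ norm of $\max_i\|W_i\|$. The $L^\ell$ norm of $\|\sum W_i\|$ is at most

- $2\|\sum\mathbb EW_i\|+C\ell B$, if the $W_i$ are positive semidefinite;
- $C\sqrt\ell\,(\|\sum\mathbb EW_iW_i^\top\|+\|\sum\mathbb EW_i^\top W_i\|)^{1/2}+C\ell B$, if they are symmetrically distributed.

**Noncommutative Khintchine.** For fixed matrices $A_i$ of polynomial dimension and independent standard normal $g_i$,

$$\mathbb E\Big\|\sum g_iA_i\Big\|\le C\sqrt\ell\,\Big(\Big\|\sum A_iA_i^\top\Big\|^{1/2}+\Big\|\sum A_i^\top A_i\Big\|^{1/2}\Big).$$

The two terms are the norms obtained by attaching the index $i$ to the columns or to the rows. Iterating, for symmetric $T$ of order $2i+q$ and independent standard Gaussian vectors $z_1,\dots,z_q$, or orthogonal projections of them,

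$$\mathbb E\|T[z_1,\dots,z_q]\|_{i|i}\le L\max_{a+a'=q}\|T\|_{i+a|i+a'}.\tag{A.1}$$

### A.1 Proof of Lemma 1

Since $\mathbb E[\mathrm{He}_j(U)\mid W]=\rho^j\mathrm{He}_j(W)$, the matrix $M_\rho(w)$ is a polynomial in $(\rho,w)$. This gives continuity. The endpoint values follow from $M_0=I$ and $M_1(w)=h(w)h(w)^\top$.

For $\rho'<\rho$, obtain $W'$ by shrinking $W$ and adding independent Gaussian noise, so that $M_{\rho'}(W')=\mathbb E[M_\rho(W)\mid W']$. If $p(W')$ is a top unit eigenvector of this matrix, then

$$\Psi_m(\rho')=\mathbb E\,p(W')^\top M_\rho(W)p(W')\le\Psi_m(\rho).$$

The pair $(W,W')$ has a positive density. Equality would therefore make one fixed $p$ a top eigenvector of $M_\rho(w)$ for almost every $w$, giving $\Psi_m(\rho)=1$. But the first row of $M_\rho(w)$ begins with $(1,\rho w)$, so $\lambda_{\max}>1$ for $w\ne0$. This proves part 1.

Polynomials are dense in Gaussian $L^2$. Hence $\lambda_{\max}(M_\rho(w))$ increases with $m$ to the supremum of the density ratio of $U\mid W=w$ to $U$. That supremum is $e^{w^2/2}/\sqrt{1-\rho^2}$, whose mean is infinite. Monotone convergence gives part 2.

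Finally, $M_\rho(w)=I+\rho wJ+O(\rho^2(1+w^{2m}))$, where $J=\mathbb E[Uh(U)h(U)^\top]$. The eigenvalues of this Jacobi matrix are the zeros of $\mathrm{He}_{m+1}$, which are symmetric about $0$. This gives part 3. ∎

### A.2 Proof of Theorem 2, given Lemma 2

Condition on the earlier batches. The residual $r_i$ is independent of the part of $x_i$ orthogonal to $v$. So a trial gradient has the form

$$\bar u=\bar a\,v+\bar b\,z,\qquad z\sim N(0,I-vv^\top)\ \text{ independent of }(\bar a,\bar b),\tag{A.2}$$

where $\bar a=\sum r_iv^\top x_i/n'$ and $\bar b^2=\sum r_i^2/n'^2$. W.h.p., $|\bar a-|\Delta||\le Ls/\sqrt{n'}$ and $|\bar b|\le2s/\sqrt{n'}$.

After the update in Step 2,

$$s_{\rm new}^2=s^2-|\Pi_{\mathcal V}\Delta|^2+|\Pi_{\mathcal V}(\bar u-\Delta)|^2 .$$

Since $\bar u$ is independent of $\mathcal V$, the last term is w.h.p. at most $Ls^2(1+\dim\mathcal V)/n'\le s^2d^{-c}$. Thus, whatever the external data are, $s^2$ grows by at most a factor $1+o(1)$ over any stretch of rounds.

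Suppose $\rho_m<1$ and fix $\rho_*\in(\rho_m,1)$. In a round with $\rho\ge\rho_*$, Lemma 2 shows that $s^2$ is multiplied by at most $1-c\ell^{-C_0}$. This cannot happen in all $\ell^{C_0+1}$ rounds, because $s^2$ starts below $\sigma^2+b^2$ and never falls below $\sigma^2$. So $\rho<\rho_*$ in some round. At the end, w.h.p.,

$$s^2\le(1+o(1))\min\{\sigma^2+|\beta|^2,\ \sigma^2/(1-\rho_*^2)\}.\tag{A.3}$$

If $\rho_m=1$, only the first term of the minimum is needed. The final projection does not increase $|\Delta|$, and it bounds $s^2$ by $C\ell^2$ on the exceptional event. So (A.3) also holds in expectation.

Given $\hat\beta$, the adjusted outcomes in Step 3 are independent $N(\theta+\tau A,s^2)$. This gives unbiasedness, exact coverage and variance $(1+o(1))\,\omega\,\mathbb Es^2$. Let $\rho_*\downarrow\rho_m$. ∎

### A.3 Proof of Lemma 2

Put $k=2m$ and $\epsilon=\alpha\Psi_m(\rho_*)-1>0$. Call the external units drawn from $P$ *good*. For weights $w\in[0,1]^{N'}$, write $E_wf=\sum_iw_if(x_i,y_i)/N'$. Call $w$ *admissible* if $\sum_{\rm good}(1-w_i)\le CN'/\ell$.

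We use the following *filter*, starting from $w\equiv1$. Consider a family of nonnegative scores $\psi$, all satisfying $\sum_{\rm good}\psi_i/N'\le C/\ell$. When one of them has $E_w\psi\ge1$, replace $w_i$ by $w_i(1-\psi_i/\psi_{\max})$, where the maximum is over the support of $w$. Each update sets a weight to zero, so there are at most $N'$ updates. At most a fraction $C/\ell$ of the removed weight is good, so $w$ stays admissible.

**First, we show that admissible weights always leave a signal.**

Standardize the external residuals by the mean and standard deviation of a fresh RCT batch, and call the results $y$. Put $t=v^\top x$. Partition the line into $O(\ell^2)$ cells $I$: intervals of length $1/\ell$ covering $[-\ell,\ell]$, and two rays. Let $\tilde y$ be a fixed representative of the cell of $y$. Define

$$T_{I,j}=E_w[\mathbf 1_I(y)H_j(x)],\qquad 1\le j\le k,\qquad \delta=\ell^{-3}.$$

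We claim that w.h.p., for every admissible $w$,

$$|T_{I,j}[v^j]|\ge\delta\quad\text{for some }(I,j).\tag{A.4}$$

For each correlation in $[0,1]$, approximate the top eigenvector of $M_\rho(\cdot)$ by a continuous function $p(\cdot)$ with $|p|\le1$. With a large constant $B$, we can arrange that

$$\mathbb E\min\{(p(W)^\top h(U))^2,B\}>\Psi_m(\rho)-\epsilon/4 .$$

The integrand is bounded and continuous, so the inequality persists under small changes of $\rho$ and of $W$. By compactness, finitely many pairs $(p,B)$ suffice.

For good units, $(t,\tilde y)$ is a vanishing perturbation of $(U,W)$. Let $\Phi=(p(\tilde y)^\top h(t))^2$. Since $\Phi\ge0$ on every unit, Hoeffding's inequality and admissibility give

$$E_w\Phi\ge\alpha(\Psi_m(\rho)-\epsilon/4)-o(1)\ge1+\epsilon/2 .$$

Expanding in Hermite polynomials, $\Phi=|p(\tilde y)|^2+\sum_{j=1}^kc_j(\tilde y)\mathrm{He}_j(t)$ with $|c_j|\le C$. The first term has $E_w$ at most $1$. Hence some $|T_{I,j}[v^j]|$ is at least $c/\ell^2$, which proves (A.4).

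**Second, we treat the case $\nu\le1/2$ or $m=1$.**

Here $\gamma_m=m$, so $N'\ge d^{m+c}$. View $H_j$ and $T_{I,j}$ as $d^a\times d^{j-a}$ matrices with $a=\lceil j/2\rceil$. Let $r=\ell^8$, and let $\mathcal A$ be the set of matrices with nuclear norm at most $1$ and Frobenius norm at most $r^{-1/2}$.

For Gaussian $x$ and $F\in\mathcal A$, we have $\mathbb E|\langle F,H_j\rangle|\le Cr^{-1/2}$. Take $N'$ Gaussian points that include the good ones. By symmetrization and contraction, the expected uniform deviation of the sample mean of $|\langle F,H_j\rangle|$ over $\mathcal A$ is at most

$$4\,\mathbb E\Big\|\frac1{N'}\sum_i\pm H_j(x_i)\Big\|\le L\Big(\sqrt{d^m/N'}+d^m/N'\Big)=O(d^{-c}).$$

Here we used matrix Rosenthal, with $\|\mathbb EH_jH_j^\top\|$ and $\|\mathbb EH_j^\top H_j\|$ at most $j!d^m$. So w.h.p. all the scores $\psi=(2/\delta)|\langle F,H_j\rangle|$, $F\in\mathcal A$, have good average at most $C/\ell$.

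Let $T_{I,j}$ have singular values $s_l$ and singular vectors $F_l,G_l$. While some $T_{I,j}$ has $\sum_{l\le r}s_l>r\delta/2$, run the filter with $F=r^{-1}\sum_{l\le r}F_lG_l^\top$. At termination, $\sum_{l\le r}s_l\le r\delta/2$ and $s_{r+1}\le\delta/2$ for every $(I,j)$.

For the pair in (A.4), it follows that $|\langle F_l,v^{\otimes a}\rangle|\ge1/r$ for some $l\le r$. Reshape $F_l$ into a $d\times d^{a-1}$ matrix, which has unit Frobenius norm. Let $\Pi$ project onto its top $2r^2$ left singular vectors. Then

$$r^{-2}\le|F_l^\top v|^2\le|\Pi v|^2+1/(2r^2).$$

Take $\mathcal V$ to be the span of these singular vectors over all $I$, $j$ and $l\le r$. It has polylogarithmic dimension, and $|\Pi_{\mathcal V}v|^2\ge1/(2r^2)$.

**Third, we treat the case $\nu>1/2$ and $m\ge2$.**

Put $\Gamma=n'^2/d$ and $R=d/n'$. Both are at least $d^c$. They satisfy $\Gamma/n'=1/R$ and $R^2=d/\Gamma$. The condition $\gamma>\gamma_m$ gives $N'\ge d^{m+c}/\Gamma^{m-1}$.

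*Preprocessing.* Regard $H_i$ as a vector. By matrix Rosenthal and Markov's inequality, there is a power $L_0$ of $\ell$ such that w.h.p.

$$\Big\|\frac1{N'}\sum_{\rm good}H_iH_i^\top\Big\|\le L_0(1+d^i/N'),\qquad 1\le i<k.\tag{A.5}$$

For $i\le m$, the right side is at most $2L_0\Gamma^{i-1}$.

Discard the units with $|x|^2>2d$; w.h.p. none of them is good. For $m<i<k$, run the filter with the scores $\langle F,H_i\rangle^2/\{\ell L_0(1+d^i/N')\}$, where $\|F\|_F=1$. After this, and after any further decrease of the weights,

$$\|E_wH_iH_i^\top\|\le d^{-c}\,\Gamma^{i-1}R^{2(i-m)},\qquad m<i<k .$$

*Weighted moment matrices.* Let $g_i(t)=(1+t^2)^{(m-i)_+}$. Define

$$S_i=E_w[g_i(t)H_iH_i^\top],\qquad \lambda_i=\|S_i\|\ \ (i\ge1),\qquad \lambda_0=1+E_wg_0(t),$$

$$\mathbf S=\bigoplus_{i=1}^mS_i/\Gamma^{i-1},\qquad \Omega=\max\{\lambda_0,\|\mathbf S\|\},\qquad \Lambda_a=\max_{0\le i\le a}\lambda_i .$$

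Then

$$\Lambda_a\le\Omega\Gamma^{a-1}\ \ (1\le a\le m),\qquad \Lambda_a\le d^{-c}\,\Omega\Gamma^{a-1}R^{2(a-m)}\ \ (m<a<k).\tag{A.6}$$

Let $T=E_w[\varphi(y)H_{e+a+a'}]$, with $|\varphi|\le1$, $e+a+a'\le k$ and $a,a'<k$. We claim that

$$\|T[v^e]\|_{a|a'}\le C\sqrt{\Lambda_a\Lambda_{a'}},\tag{A.7}$$

and that, when $a=a'=i\ge1$,

$$\big\|T[v^e]-E_w[\varphi\,\mathrm{He}_e(t)H_iH_i^\top]\big\|_{i|i}\le C\sqrt{\Lambda_{i-1}\Lambda_i}.\tag{A.8}$$

To see this, take symmetric unit tensors $F,G$ of orders $a,a'$. The generating function of the $H_j$ gives Wick's formula. It expresses $\langle v^{\otimes e}\otimes F\otimes G,H_{e+a+a'}\rangle$ as $\mathrm{He}_e(t)\langle F,H_a\rangle\langle G,H_{a'}\rangle$ plus a bounded linear combination of terms

$$\mathrm{He}_{e'}(t)\sum_J\langle F_J,H_{a_1}\rangle\langle G_J,H_{a_2}\rangle,\qquad e'\le e,\quad a_1\le a,\quad a_2\le a',\quad a_1+a_2<a+a'.$$

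Here some indices of $F$ and $G$ are contracted with $v$, and $J$ runs over the indices contracted between $F$ and $G$. Thus $\sum_J\|F_J\|_F\|G_J\|_F\le1$.

Since $e\le(m-a)+(m-a')$, we have $|\mathrm{He}_{e'}|\le C\sqrt{g_{a_1}g_{a_2}}$. By Cauchy–Schwarz, each term contributes at most $C\sqrt{\lambda_{a_1}\lambda_{a_2}}$. The leading term is bounded in the same way. This proves (A.7) and (A.8).

*Replacing $v$ by trial gradients.* By (A.2), the inner product of two fresh trial gradients is w.h.p. $|\Delta|^2(1+O(d^{-c}))$. This uses $\rho\ge\rho_*$ and $\sqrt d/n'=\Gamma^{-1/2}$. If the inner product is not positive, return $\mathcal V=\{0\}$. Otherwise, divide further fresh gradients by its square root. This gives vectors

$$u_l=(1+O(d^{-c}))\,v+O(n'^{-1/2})\,z_l,$$

where the $z_l$ are independent of each other, of $w$, and of the scalar coefficients.

For $1\le i\le m$, $e\le k-2i$ and $T=E_w[\varphi H_{e+2i}]$, we claim that w.h.p.

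$$\|T[u_1,\dots,u_e]-T[v^e]\|_{i|i}\le d^{-c}\,\Omega\Gamma^{i-1}.\tag{A.9}$$

Expand by multilinearity. The term with no $z_l$ is handled by (A.7). By (A.1) and (A.7), a term with $q\ge1$ of the $z_l$ has expected norm at most

$$Ln'^{-q/2}\max_{a+a'=q}\sqrt{\Lambda_{i+a}\Lambda_{i+a'}}.$$

If both indices are at most $m$, (A.6) bounds this by $L\Omega\Gamma^{i-1}R^{-q/2}$. Otherwise exactly one index, say $i+a$, exceeds $m$, and there is an extra factor $d^{-c}R^{i+a-m}$. Since $a\le q\le2(m-i)$, we have $i+a-m\le q/2$. In both cases, Markov's inequality gives (A.9).

Write $g_i=\sum_eb_{ie}\mathrm{He}_e$, and define the computable symmetric matrices

$$\hat S_i=\sum_eb_{ie}(E_wH_{e+2i})[u_1,\dots,u_e],\qquad \hat{\mathbf S}=\bigoplus_{i=1}^m\hat S_i/\Gamma^{i-1}.$$

By (A.6), (A.8) and (A.9), w.h.p.

$$\|\hat{\mathbf S}-\mathbf S\|\le d^{-c}\Omega+C\sqrt{\lambda_0\Omega}.\tag{A.10}$$

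*The screening passes.* Let $p=2m\ell$ and $\vartheta=L_0\ell^4$. Make $\ell^3$ passes, each with fresh $u_l$. In each pass, discard the units whose score

$$\Big\langle\hat{\mathbf S}^p/\operatorname{tr}\hat{\mathbf S}^p,\ \bigoplus_{i=1}^mH_i(x)H_i(x)^\top/\Gamma^{i-1}\Big\rangle$$

exceeds $\vartheta$, skipping this if $\hat{\mathbf S}=0$. By (A.5), a pass discards at most $2L_0N'/\vartheta$ good units. So $w$ stays admissible.

Put $L_1=\vartheta\ell^3$. Call a pass *balanced* if $\|\mathbf S\|\le L_1\lambda_0$ at its start. We show that some pass is balanced.

In an unbalanced pass, (A.10) gives $\|\hat{\mathbf S}-\mathbf S\|=o(1/p)\|\mathbf S\|$. By the choice of $p$, the Schatten $p$-norm and the operator norm agree up to a constant. Telescoping and Hölder's inequality then show that $\hat{\mathbf S}^p-\mathbf S^p$ has nuclear norm $o(1)\operatorname{tr}\mathbf S^p$.

Let $\mathbf S'$ be the matrix after the pass. Then $0\preceq\mathbf S'\preceq\mathbf S$. Since $g_i\le g_0$, we also have $\langle\hat{\mathbf S}^p,\mathbf S'\rangle\le\vartheta\lambda_0\operatorname{tr}\hat{\mathbf S}^p$. Jensen's inequality in an eigenbasis of $\mathbf S'$ gives the first inequality below:

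$$\operatorname{tr}\mathbf S'^{\,p+1}\le\langle\mathbf S^p,\mathbf S'\rangle\le\big(2\vartheta\lambda_0+o(1)\|\mathbf S\|\big)\operatorname{tr}\mathbf S^p\le\tfrac12\operatorname{tr}\mathbf S^{p+1}.$$

The last step uses $\vartheta\lambda_0=o(\|\mathbf S\|)$ and $\|\mathbf S\|\operatorname{tr}\mathbf S^p\le C\operatorname{tr}\mathbf S^{p+1}$.

Initially $\operatorname{tr}\mathbf S^{p+1}\le e^{O(\ell^2)}$, because $|x|^2\le2d$. In an unbalanced pass it is at least $1$. Hence the $\ell^3$ passes cannot all be unbalanced.

*The subspace.* Put $r=\lceil\sqrt{\Gamma n'}\rceil$. At the start of every pass, and for every $I$, add to $\mathcal V$ the vector $T_{I,1}$. For $2\le j\le k$, also add the top $r$ singular vectors of $\hat M=T_{I,j}[u_1,\dots,u_{j-2}]$. Then $\dim\mathcal V\le Ln'/\sqrt R$.

Consider a balanced pass. Some $(I,j)$ satisfies $|T_{I,j}[v^j]|\ge\ell^{-4}\lambda_0$. If $\lambda_0$ is below a large constant, this follows from (A.4). Otherwise, expanding $g_0$ in Hermite polynomials gives $|E_w\mathrm{He}_j(t)|\ge c\lambda_0$ for some $1\le j\le k$, and some cell carries a fraction $c/\ell^2$ of this.

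If $j=1$, (A.7) gives $|T_{I,1}|\le C\sqrt{L_1}\lambda_0$. Hence $|\Pi_{\mathcal V}v|^2\ge c\ell^{-8}/L_1$.

If $j\ge2$, let $M=T_{I,j}[v^{j-2}]$. By (A.6), (A.7) and (A.9),

$$\|M\|\le CL_1\lambda_0,\qquad \|M\|_F=\|M\|_{0|2}\le C\lambda_0\sqrt{L_1\Gamma},\qquad \|\hat M-M\|\le d^{-c}\lambda_0 .$$

Since $r\ge d^c\Gamma$, the $(r+1)$-th singular value of $\hat M$ is $O(d^{-c})\lambda_0$. As $\hat M$ is symmetric,

$$\ell^{-4}\lambda_0\le|v^\top Mv|\le CL_1\lambda_0|\Pi_{\mathcal V}v|^2+O(d^{-c})\lambda_0 .$$

Thus $|\Pi_{\mathcal V}v|^2\ge c\ell^{-4}/L_1$. All operations involve matrices of size polynomial in $d$, which completes the proof. ∎

### A.4 Proof of Theorem 1

**Upper bound.** Fix $\rho_*\in(0,1)$. We give an exhaustive routine with the guarantee of Lemma 2 for $\rho\ge\rho_*$. Then (A.3) applies, and letting $\rho_*\to0$ finishes the argument. We keep the notation of the first part of A.3.

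Let $K=8/\rho_*$. For $1\le j\le\lceil4/\alpha\rceil$, put $B_j=[jK,jK+1]$ and $\pi_j=\mathbb P(U\in B_j)$. Call a unit vector $v'$ a *candidate for $(I,j)$* if

$$E_w\big[\mathbf 1_I(y)\{\mathbf 1_{B_j}(v'^\top x)/\pi_j-1\}\big]\ge\delta .$$

The intervals $A_j=(\rho K(j-\frac12),\rho K(j+\frac12)]$ are disjoint, and $\mathbb P(W\in A_j\mid U\in B_j)\ge3/4$. Take $v'=v$ and sum the displayed quantity over $j$ and over the cells whose representative lies in $A_j$. W.h.p., for every admissible $w$, the sum is at least $3-1-o(1)$. So $v$ is a candidate for some $(I,j)$.

Let $r=\ell^8$. While some $(I,j)$ has candidates $v_1,\dots,v_r$ with $|v_l^\top v_{l'}|\le1/r$ for $l\ne l'$, run the filter with

$$\psi(x)=\delta^{-1}\Big|r^{-1}\sum_l\mathbf 1_{B_j}(v_l^\top x)/\pi_j-1\Big| .$$

Then $E_w\psi\ge1$. Functions of two jointly Gaussian variables have correlation at most the absolute correlation of those variables. So the Gaussian mean of $\psi$ is at most $\delta^{-1}\sqrt{2/(r\pi_j)}\le C/\ell$.

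The level sets of $\psi$ are Boolean combinations of $2r$ halfspaces, and their VC dimension is $O(dr\log r)$. Since $N'\ge d^{1+c}$, the VC inequality shows that w.h.p. all these scores have good average at most $C/\ell$. Hence $w$ stays admissible.

At termination, choose for each $(I,j)$ a maximal family of candidates with pairwise inner products at most $1/r$ in absolute value. Each family has fewer than $r$ members. Let $\mathcal V$ be their joint span. By maximality, $|\Pi_{\mathcal V}v|\ge1/r$.

**Lower bound.** Take $\beta=0$ and $Q=N(0,I_d)\otimes N(0,(1+e)\sigma^2)$. For small fixed $e,\kappa>0$, we have $Q\ge\alpha P$ for all $|\theta|\le\kappa$. On this submodel the external data carry no information.

Put $\theta=-\tau n_1/n$, and give $\tau$ the prior density $\kappa^{-1}\cos^2(\pi\tau/2\kappa)$ on $[-\kappa,\kappa]$. The difference in means is sufficient and has law $N(\tau,\sigma^2\omega)$. For an observation $N(\tau,V)$, the van Trees inequality [19] bounds the Bayes risk under this prior from below by

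$$(1/V+\pi^2/\kappa^2)^{-1}.\tag{A.11}$$

With $V=\sigma^2\omega\to0$, this is $(1-o(1))\sigma^2\omega$. ∎

### A.5 Proof of Theorem 3

Fix $b'\in(0,b)$ such that $\rho=b'/\sqrt{b'^2+\sigma^2}$ satisfies $\alpha\Psi_m(\rho)<1$. The supremum of $\sigma^2+b'^2$ over such $b'$ is $V_m$. It therefore suffices to prove the bound with $\sigma^2+b'^2$ in place of $V_m$. Rescale the outcomes so that $b'=1$. In this proof, $k=2m+2$.

**First, we construct external laws whose low moments carry no information.**

Let $\Sigma_0$ be the covariance of $(\beta^\top X,Y)$ under $P$ when $|\beta|=1$. For small $e,\varsigma>0$, let $P'$ be the centered Gaussian law of a pair $(U,Y)$ with covariance $(1+e)\Sigma_0-\operatorname{diag}(\varsigma^2,0)$. Put $G_\varsigma=N(0,1-\varsigma^2)$ and

$$\lambda(y)=\max\big\{\mathbb E_{P'}[f(U)^2\mid Y=y]:\ \deg f\le m,\ \textstyle\int f^2dG_\varsigma=1\big\}.$$

As $e,\varsigma\to0$, we have $\mathbb E_{P'}\lambda(Y)\to\Psi_m(\rho)$. Fix $e,\varsigma$ so that $\alpha'\mathbb E_{P'}\lambda(Y)<1$, where $\alpha'=(1+2e)\alpha$.

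A nonnegative polynomial of degree at most $2m+1$ is a sum of squares of polynomials of degree at most $m$. Hence, for $e'>0$, the functional

$$f\mapsto(\lambda(y)+e')\int f\,dG_\varsigma-\mathbb E_{P'}[f(U)\mid Y=y]$$

is strictly positive on every nonzero such polynomial. By duality, it lies in the interior of the convex cone generated by point evaluations.

For $|y|\le B$, these functionals form a compact subset of that interior. They are therefore represented by positive measures $O_y$ on one fixed finite set, with measurable weights. Put $\tilde\lambda(y)=\lambda(y)+e'$ for these $y$.

For $|y|>B$, use the $k$-point Gauss quadrature for $G_\varsigma$, with weights $w_i>0$ and Lagrange polynomials $l_i$. Give node $i$ the mass

$$\tilde\lambda(y)w_i-\mathbb E_{P'}[l_i(U)\mid Y=y],\qquad \tilde\lambda(y)=C(1+|y|^{k-1}).$$

These masses are nonnegative for large $C$, and they define $O_y$.

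In both cases, $P'(du\mid y)+O_y(du)$ has the moments of $\tilde\lambda(y)G_\varsigma$ up to degree $k-1$. Choose $e'$ small and $B$ large, so that $\alpha'\mathbb E_{P'}\tilde\lambda(Y)\le1$. Let $(U,Y)$ have the law

$$\alpha'P'(dy)\{P'(du\mid y)+O_y(du)\}+\{1-\alpha'\mathbb E_{P'}\tilde\lambda(Y)\}\,P'(dy)\,G_\varsigma(du).$$

Then $U$ is sub-Gaussian, and given $Y$ it matches the moments of $G_\varsigma$ up to degree $k-1$.

Let $Q_\beta$ be the law of $(X,Y)$, where

$$X=U\beta+G,\qquad G\sim N\big(0,\ I-(1-\varsigma^2)\beta\beta^\top\big)\ \text{ independent of }(U,Y).$$

Let $P'_\beta$ be the same construction with $(U,Y)\sim P'$, so that $Q_\beta\ge\alpha'P'_\beta$.

When $|\beta|=1$ and $\theta=0$, the ratio $dP/dP'_\beta$ is the density ratio of $N(0,\Sigma_0)$ to $N(0,(1+e)\Sigma_0)$. It is at most $1+e$. Its supremum is continuous in $(|\beta|,\theta)$ near this point. So there is $\kappa>0$ such that, whenever $|\theta|\le\kappa$ and $||\beta|-1|\le\kappa$,

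$$Q_\beta\ge\alpha P,\qquad |\beta|\le b,\qquad \operatorname{Cov}(G)\succeq\varsigma^2I/2 .$$

These models belong to $\mathcal P$. With $Z$ an independent standard normal,

$$\mathbb E[e^{\xi^\top X}\mid Y]=e^{|\xi|^2/2}F_Y(\xi^\top\beta),\qquad F_Y(z)=\sum_jc_j(Y)\frac{z^j}{j!},\qquad c_j(Y)=\mathbb E[\mathrm{He}_j(U+\varsigma Z)\mid Y].\tag{A.12}$$

Here $c_0=1$ and $c_1=\dots=c_{k-1}=0$. Sub-Gaussianity gives $\|c_j(Y)\|_{L^q}\le(Cqj)^{j/2}$.

**Second, we reduce the trial to a single observation.**

Give $\tau$ the prior of A.4 and put $\theta=-\tau n_1/n$. Draw $\beta\sim N(0,I/d)$ independently. Let $\mathbf X$ be the trial's design matrix, and let $\mathbf a$ be the centered treatment vector, so that $|\mathbf a|^2=1/\omega$. The trial outcomes are $\tau\mathbf a+\mathbf X\beta+\sigma\boldsymbol\varepsilon$.

Choose an orthonormal basis $e_1,\dots,e_n$ of the row space of $\mathbf X$, with $e_1$ proportional to $\mathbf X^+\mathbf a$. The component of $\beta$ orthogonal to the row space can be generated as $\varpi\sum_{l>n}\pm e_l$. Here $(e_l)_{l>n}$ is a uniformly random orthonormal basis of the complement, the signs are independent and uniform, and $\varpi$ is an independent radius. We use these coordinates for $\beta$ and for the external covariates.

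Reveal $\mathbf X$, $\mathbf a$, the basis, $\varpi$, the coordinates $\beta_2,\dots,\beta_n$, and the part of $\boldsymbol\varepsilon$ orthogonal to $\mathbf a$. The trial outcomes are then equivalent to

$$O=\tau+\zeta,\qquad \zeta=\beta_1/|\mathbf X^+\mathbf a|+\sigma\,\mathbf a^\top\boldsymbol\varepsilon/|\mathbf a|^2 .$$

With probability $1-o(1)$, the revealed variables satisfy three conditions:

- all singular values of $\mathbf X$ are $(1+o(1))\sqrt d$;
- $d\varpi^2=1+o(1)$;
- $|\beta_l|\le\ell/\sqrt d$ for $2\le l\le n$.

Fix such values. Then $\zeta$ is centered normal with variance $(1+\sigma^2+o(1))\omega$.

Condition also on $|\beta_1|\le\ell/\sqrt d$. This changes the law by at most $2e^{-\ell^2/2}=o(\omega)$ in total variation. Now $|\beta|=1+o(1)$, so the model with external law $Q_\beta$ lies in $\mathcal P$. The worst-case risk is thus at least $1-o(1)$ times the average risk under this conditioning.

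Let $\mathcal F$ be generated by the revealed variables, by $O$, and by the external outcomes $Y_i$. The $Y_i$ are independent of the other variables in this list, and of $(\tau,\beta)$. Since $\tau$ is bounded, (A.11) gives

$$\mathbb E\operatorname{Var}(\zeta\mid\mathcal F)=\mathbb E\operatorname{Var}(\tau\mid\mathcal F)\ge(1-o(1))(1+\sigma^2)\omega,\qquad \mathbb E\zeta^2\le C\omega.\tag{A.13}$$

Given $\mathcal F$, the variables $(\zeta,\beta_1),\beta_2,\dots,\beta_d$ are independent. Every coordinate of $\beta$ is bounded by $\ell/\sqrt d$, and those with $l>n$ have mean zero.

**Third, we bound what the external covariates can add.**

We use [13, Theorem 2.2]. Suppose one observes a signal plus independent $N(0,s_0^2I)$ noise. Then every polynomial of degree at most $D$ has mean squared error for $\zeta$ at least

$$\operatorname{Var}\zeta-\sum_{1\le|a|\le D}\frac{\kappa_a^2}{a!\,s_0^{2|a|}},\tag{A.14}$$

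where $\kappa_a$ is the joint cumulant of $\zeta$ and the signal entries, taken with multiplicities $a$. The cited theorem takes the target to be a function of the signal. Replacing $\zeta$ by its conditional mean given the signal changes neither these cumulants nor the correlation with any estimator, so (A.14) follows.

Apply (A.14) conditionally on $\mathcal F$, to the polynomial $O-\hat\tau$, with $s_0^2=\varsigma^2/2$. By (A.12), $\kappa_a$ is the derivative $\partial_u\partial_\xi^a$ at zero of the formal series

$$\log\mathbb E\Big[e^{u\zeta}\prod_iF_{Y_i}(\xi_i^\top\beta)\ \Big|\ \mathcal F\Big].$$

View $a$ as a bipartite multigraph with $E=|a|$ edges between external units $i$ and coordinates $l$. The moment–cumulant formula gives

$$\kappa_a=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\Big(\prod_ic_{\deg_Bi}(Y_i)\Big)\,\mathbb E\Big[\zeta^{\mathbf 1\{\zeta\in B\}}\prod_l\beta_l^{\deg_Bl}\ \Big|\ \mathcal F\Big].$$

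The sum runs over partitions of the set consisting of $\zeta$ and the $E$ edges. The cumulant vanishes unless all of the following hold.

1. Every unit in the graph has degree at least $k$. Otherwise every partition contains a factor $c_j$ with $1\le j<k$.
2. The graph is connected and contains coordinate $1$. Otherwise the series inside the logarithm, restricted to the variables that occur in $a$, has a factor that involves neither $u$ nor the other variables.
3. Every coordinate of degree one has index at most $n$, since the other coordinates have mean zero.

By Hölder's inequality, any product of the $c_j(Y_i)$ whose indices sum to $E$ has $L^2$ norm at most $(CE)^{E/2}$. There are at most $(E+1)^{E+1}$ partitions, each with coefficient at most $E^E$. Hence

$$\mathbb E\kappa_a^2\le\omega\,(CE)^{C_1E}(\ell^2/d)^E\tag{A.15}$$

for an absolute constant $C_1$.

**Finally, we count the graphs.**

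Suppose the graph has $r$ units. Apart from coordinate $1$, suppose it has $p$ coordinates of degree one and $q$ coordinates of higher degree. There are at most $N^rn^pd^qE^{2E}$ such graphs satisfying conditions 1–3.

Put $x=E-p-q$. Connectedness gives $x\ge r$. Counting edges at the coordinates gives $E\ge p+2q$, that is, $p\ge E-2x$. Condition 1 gives $E\ge kr$.

Let $\eta=\max\{n/d,d^{-1/2}\}$, so that $\eta\le d^{-c}$ and $\eta^2d\ge1$. The assumption $\gamma<\gamma_{m+1}$ gives $N\eta^{k-2}/d\le d^{-c}$. Therefore

$$N^rn^pd^{\,q-E}\le N^r\eta^pd^{-x}\le N^r\eta^E(\eta^2d)^{-x}\le\Big(\frac{N\eta^{k-2}}{d}\Big)^r\eta^{E-kr}\le d^{-cE/k},$$

with $c$ depending only on $\nu$ and $\gamma$.

There are at most $(E+1)^3$ choices of $(r,p,q)$. By (A.15), the expectation of the sum in (A.14) is at most

$$\omega\sum_{E=1}^D\big(CD^{C_2}\ell^2d^{-c/k}\big)^E,$$

where $C_2$ is absolute. This is $o(\omega)$ when $D\le d^{c/(2kC_2)}$. Together with (A.13), it shows that the average risk is at least $(1-o(1))(1+\sigma^2)\omega$. Undoing the rescaling and taking the supremum over $b'$ proves the theorem. ∎
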